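\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hspace*{\fill}\rule{1.5ex}{1.5ex}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Ni}{\mathcal{N}_i}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bgam}{\boldsymbol{\gamma}}

\begin{document}

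\title{A Short Proof of the Consensus Theorem for\\ Sensor Networks with Multipath Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sensors that exchange their states over multipath channels can agree on a decision
statistic, which appears as the common slope of their trajectories. Suppose that the path
amplitudes are real, the delays are finite, each link has positive gain at zero frequency,
and the sum of the gain magnitudes entering each node is largest at zero frequency. A
theorem of Scutari and Barbarossa then states that the slopes agree, for all inputs and
initial conditions, exactly when the network is quasi-strongly connected. It also gives
the limit and the exponential rate. We give a short, self-contained proof of the whole
theorem. One inequality for the characteristic matrix, valid for every topology, both
excludes the unstable modes and bounds the order of the pole at the origin. One Laplace
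inversion then shows that each trajectory approaches a straight line, whose slope is read
off from the equation.
\end{abstract}

\section{Introduction}

Consensus algorithms let a network compute a function of its measurements through local
exchanges alone; see \cite{OFM} for a survey. In a wireless network, a node may receive
several delayed copies of each neighbor's signal, with amplitudes of either sign. Scutari
and Barbarossa \cite{SB} studied this situation, extending their work with Pescosolido on
single-path channels \cite{SBP}. Under a gain condition on the channels, they
characterized the topologies for which the state derivatives reach a consensus, and found
its value and the rate of convergence. Their proof constructs a synchronized solution with
a generalized inverse and locates the characteristic roots through the subharmonicity of
the spectral radius. It refers to \cite{SBP} for five further steps: the boundedness of
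the error, a marginal stability lemma, the simplicity of the root at zero, the structure
of the left null vector of the Laplacian, and the necessity part.

Other work on transmission delays falls into two groups. Time-domain methods
\cite{Moreau,PC} rely on nonnegative weights, which keep the states within the range of
their past values. This property can fail for the channels of \cite{SB} (see
Section~\ref{sec:example}). Frequency-domain methods have been applied to unequal delays
\cite{LS}, to links modeled as filters \cite{WE}, and recently to the question of which
limit trajectories are possible once agreement is assumed \cite{BM}. The simplest argument
known to us, and the closest to ours, is due to Atay \cite[Sec.~5]{Atay16}; see also
\cite{Atay13}. It treats nonnegative weights, one delay distribution shared by all links,
and no inputs. It locates the roots by Gershgorin's theorem, and shows that zero is a
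simple root by Jacobi's formula, a lemma on the adjugate of the Laplacian and a sign
argument. It then appeals to the spectral theory of delay equations, and finds the limit
from a conserved quantity.

In this note we prove the theorem of \cite{SB}, under its own hypotheses, by keeping the
size of the margin in Gershgorin's argument and not only its sign. This has three
consequences: i) A single inequality, which does not involve the topology, supplies all
the spectral information, and the multiplicity of the root at zero is never computed; ii)
A single Laplace inversion gives the synchronized solution, its stability and the rate,
with no separate construction or boundedness argument; iii) The same proof covers all real
channels with positive zero-frequency gain, if the coupling gain is small enough.

The tools are classical. The inequality combines a Phragm\'en--Lindel\"of argument
\cite{Rudin} with the idea of Varah's bound for diagonally dominant matrices \cite{Varah}.
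That such a bound forces a pole to be simple is familiar from contraction semigroups
\cite{EN}. Moving the line of Laplace inversion is a standard method for delay equations
\cite{BC}. The facts we need about Laplacians are also known \cite{SBP,VL}, and we include
their short proof.

\section{How to Compute a Decision Statistic over Multipath Links}

We use the model of \cite{SB}. Each of $N$ sensors forms a real number $g_i=g_i(y_i)$ from
its measurement $y_i$, and the aim is to compute a weighted sum of these inputs. The state
of node $i$ obeys
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_i(t)&=g_i+k_i\sum_{q\in\Ni}\sum_{l=1}^{L}a_{iq}^{(l)}
 \bigl(x_q(t-\tau_{iq}^{(l)})-x_i(t)\bigr), && t>0,\\
x_i(t)&=\phi_i(t), && t\in[-\tau,0].
\end{aligned}
\end{equation}
Here $k_i=K/c_i$, where $K$ is the coupling gain and $c_i$ is a design weight. The $l$-th
path from node $q$ to node $i$ has amplitude $a_{iq}^{(l)}$ and delay
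$\tau_{iq}^{(l)}\in[0,\tau]$. The set $\Ni$ consists of the nodes $q\ne i$ for which some
$a_{iq}^{(l)}$ is nonzero, and all other amplitudes are zero. Bold letters denote vectors
and matrices, $\one$ is the all-ones vector, $j=\sqrt{-1}$, and $\|\cdot\|$ is the maximum
norm or the matrix norm it induces. Put
\[
H_{iq}(s)=\sum_{l}a_{iq}^{(l)}e^{-s\tau_{iq}^{(l)}},\qquad d_i=k_i\sum_q H_{iq}(0).
\]
The characteristic matrix $\bM(s)$ and the characteristic function $p(s)$ are defined by
\begin{equation}\label{eq:M}
[\bM(s)\bu]_i=(s+d_i)u_i-k_i\sum_qH_{iq}(s)u_q,\qquad p(s)=\det\bM(s).
\end{equation}

\noindent\textbf{Agreement of the slopes.} As in \cite{SB,SBP}, it is the derivatives of
the states that are required to agree.

\begin{definition}
A solution of (\ref{eq:sys}) is a \emph{synchronized state} if
$\dot\bx(t)\equiv\alpha^\star\one$ for a constant $\alpha^\star$. For a given input $\bg$,
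the system \emph{globally synchronizes} if it has such a state and
$\dot\bx(t)\to\alpha^\star\one$ as $t\to\infty$, whatever the initial function $\bphi$.
The state is then called \emph{globally asymptotically stable}.
\end{definition}

\section{Necessary and Sufficient Conditions for Synchronization}

The digraph $\G$ of the network has an edge from $q$ to $i$, of weight $A_{iq}=H_{iq}(0)$,
whenever $q\in\Ni$. Its Laplacian is given by $[\bL\bu]_i=\sum_qA_{iq}(u_i-u_q)$. A node
\emph{reaches} itself and every node to which it has a directed path. The digraph is
\emph{quasi-strongly connected} (QSC) if any two nodes are reached from a common node. We
can now state \cite[Theorem~1]{SB}.

\begin{theorem}\label{thm}
Suppose that:

\noindent\textbf{a1)} $K>0$ and $c_i>0$ for all $i$;

\noindent\textbf{a2)} the delays are finite, the amplitudes are real, $H_{iq}(0)>0$ for
$q\in\Ni$, and
\begin{equation}\label{eq:gain}
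\sum_{q\in\Ni}|H_{iq}(j\omega)|\le\sum_{q\in\Ni}H_{iq}(0)
\qquad\text{for all $i$ and all }\omega\in\R;
\end{equation}

\noindent\textbf{a3)} the initial functions are continuously differentiable on $[-\tau,0]$.

Then system (\ref{eq:sys}) globally synchronizes for every $\bg\in\R^N$ if and only if
$\G$ is QSC. In that case, the left null space of $\bL$ is spanned by a vector $\bgam$
with $\gamma_i>0$ if node $i$ reaches all nodes and $\gamma_i=0$ otherwise, and
\begin{equation}\label{eq:alpha}
\alpha^\star=\frac1\Gamma\sum_i\gamma_ic_ig_i,\qquad\text{where}\quad
\Gamma=\sum_i\gamma_i\Bigl(c_i+K\sum_{q,l}a_{iq}^{(l)}\tau_{iq}^{(l)}\Bigr)\ne0 .
\end{equation}
Moreover, $r=\sup\{\re s: p(s)=0,\ s\ne0\}$ is negative (possibly $-\infty$), and every
solution satisfies $\dot\bx(t)-\alpha^\star\one=O(e^{\rho t})$ for each $\rho\in(r,0)$.
\end{theorem}

\begin{proof}
The complete argument is in the Appendix.
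\end{proof}

\noindent\textbf{Remark 1 - Reading the statement:} The delays may be any for which a2)
holds. With nonnegative amplitudes, this is no restriction. We impose $H_{iq}(0)>0$ on
existing links only, and write (\ref{eq:gain}) without a quotient, so that $\Ni$ may be
empty. The quantifier on $\bg$ is implicit in \cite{SB}. Some such quantifier is needed,
since two isolated nodes with $g_1=g_2$ synchronize. We show that, when $\G$ is not QSC,
all such exceptional inputs lie in a proper subspace of $\R^N$.

\medskip
\noindent\textbf{Remark 2 - Where the saving lies:} For a QSC digraph, Jacobi's formula
makes $p'(0)$ a nonzero multiple of $\Gamma$. A proof based on the simplicity of the root
at zero must therefore establish $\Gamma\neq0$ first. This is clear for nonnegative
amplitudes, as in \cite{SBP,Atay16}, but here the terms of $\Gamma$ can have either sign.
We need only the order of the pole of $\bM(s)^{-1}$, which a norm bound controls on any
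digraph. The fact that $\Gamma\ne0$ then comes out as a consequence of convergence.

\medskip
\noindent\textbf{Remark 3 - Channels that violate the gain condition:} The simulations in
\cite{SB} suggest that (\ref{eq:gain}) can be relaxed. Theorem~\ref{thm} remains true if
(\ref{eq:gain}) is replaced by the existence of $\beta>0$ such that, for all $i$ and
$\omega$,
\begin{equation}\label{eq:weak}
\sum_{q}|H_{iq}(j\omega)|\le|1+j\beta\omega|\sum_{q}H_{iq}(0)
\qquad\text{and}\qquad \beta d_i<1 .
\end{equation}
Indeed, (\ref{eq:gain}) is used only to obtain inequality (\ref{eq:key}) in the Appendix,
which now holds for this one $\beta$. Its right side, $|d_i+s|-|d_i+\beta d_is|$, is
positive for $\re s\ge0$, $s\ne0$, and equals $(1-\beta d_i)s$ for real $s>0$. Hence
$\bM(s)$ is invertible for $\re s\ge0$, $s\ne0$, and $\bM(s)^{-1}=O(1/s)$ as
$s\downarrow0$. The rest of the proof uses nothing else from Lemma~\ref{lem:bound}.

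For any link with real amplitudes, omitting the node indices and using
$1-\cos\theta\le\theta^2/2$,
\[
|H(j\omega)|^2=\sum_{l,m}a^{(l)}a^{(m)}\cos\bigl(\omega(\tau^{(l)}-\tau^{(m)})\bigr)
\le H(0)^2+\frac{\omega^2}{2}\sum_{l,m}|a^{(l)}a^{(m)}|\,(\tau^{(l)}-\tau^{(m)})^2 .
\]
So if every link has $H_{iq}(0)>0$, the first part of (\ref{eq:weak}) holds for some
$\beta$ that depends only on the channels. The second part then holds for all sufficiently
small $K>0$.

\section{An Example and Conclusion}\label{sec:example}

Take two nodes with $K=c_1=c_2=1$, joined in both directions by the channel
$H(s)=3+6e^{-sT}-e^{-2sT}$, where $T>0$. Since
$|H(j\omega)|^2=64-12(1-\cos\omega T)^2$, condition a2) holds, and both slopes converge to
$(g_1+g_2)/(2+8T)$. Now let $\bg=\mathbf 0$ and $\phi_1\equiv0$, and choose $\phi_2\ge0$
with $\phi_2(0)=\phi_2(-T)=0$ and $\phi_2(-2T)=1$. Then $\dot x_1(0^+)=-1$, so $x_1$ leaves
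the range of the initial data at once.

The hypotheses of Theorem~\ref{thm} thus give no maximum principle in time. They do give
one in the frequency variable, and this suffices to drive every trajectory to a straight
line. The topology enters only at the end, where it decides whether the slopes must be
equal and which inputs contribute to them.

\section{Appendix}

We first show that every solution approaches a straight-line solution, which is a
synchronized state if $\G$ is QSC. We then identify its slope, and finally prove
necessity. Conditions a1)--a3) are in force throughout.

Besides the maximum modulus principle and the residue theorem, we use two textbook facts.
First, (\ref{eq:sys}) has a unique solution, and by Gronwall's inequality this solution
and its derivative grow at most exponentially \cite{HVL}. Second, let $\bz$ be continuous
on $\R$ and zero for $t<0$, with Laplace transform $\bZ$. If $e^{-\sigma t}\bz(t)$ and
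$\bZ(\sigma+j\omega)$ are integrable in $t$ and $\omega$, respectively, then
$\bz(t)=\frac1{2\pi}\int_\R e^{(\sigma+j\omega)t}\,\bZ(\sigma+j\omega)\,d\omega$ for all
$t$. This is the Fourier inversion theorem \cite{Rudin}.

\medskip
\noindent\textbf{Existence of a synchronized state}: The first two lemmas hold for every
digraph.

\begin{lemma}\label{lem:bound}
$\bM(s)$ is invertible for $\re s\ge0$, $s\ne0$, and $\|\bM(s)^{-1}\|\le1/\re s$ for
$\re s>0$.
\end{lemma}

\begin{proof}
Let $\bu\in\mathbb C^N$ with $\|\bu\|=|u_i|=1$, and put $f(s)=k_i\sum_qH_{iq}(s)u_q$. This
entire function is bounded on $\re s\ge0$, and $|f|\le d_i$ on the imaginary axis by
(\ref{eq:gain}). For $\beta>0$, the quotient $f(s)/(1+\beta s)$ obeys the same bound on
the axis and tends to zero at infinity in the half-plane. By the maximum modulus
principle, it obeys that bound on the whole half-plane. Hence
\begin{equation}\label{eq:key}
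\|\bM(s)\bu\|\ \ge\ |(s+d_i)u_i-f(s)|\ \ge\ |s+d_i|-d_i|1+\beta s|,\qquad\re s\ge0 .
\end{equation}
As $\beta\to0$, the right side tends to $|s+d_i|-d_i$, which is positive for $s\ne0$ and
at least $\re s$.
\end{proof}

\begin{lemma}\label{lem:line}
We have $r<0$. For each solution $\bx$ there are $\bv,\bb\in\R^N$ such that $t\bv+\bb$
satisfies the differential equation in (\ref{eq:sys}), and $\dot\bx(t)-\bv=O(e^{\rho t})$
for every $\rho\in(r,0)$.
\end{lemma}

\begin{proof}
On any half-plane $\re s\ge\rho$, the matrix $\bM(s)-s\mathbf I$ is bounded, so for large
$|s|$ the inverse $\bM(s)^{-1}$ exists and is $O(1/|s|)$. The entire function $p$ thus has
finitely many zeros there, and Lemma~\ref{lem:bound} gives $r<0$. The meromorphic function
$\bM(s)^{-1}$ is $O(1/s)$ as $s\downarrow0$, by the same lemma, so its pole at $0$ is at
most simple. Fix $\rho\in(r,0)$.

Let $\bz(t)=\bx(t)-\bx(0)$ for $t\ge0$ and $\bz(t)=\mathbf 0$ for $t<0$, so that
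$\bx(t)=\bz(t)+\bphi(\min\{t,0\})$. Then $\bz$ solves (\ref{eq:sys}) with zero initial
function and with $g_i$ replaced by
\[
w_i(t)=g_i+k_i\sum_{q,l}a_{iq}^{(l)}
\bigl(\phi_q(\min\{t-\tau_{iq}^{(l)},0\})-\phi_i(0)\bigr).
\]
This input is continuous, piecewise $C^1$, and constant for $t\ge\tau$. Its Laplace
transform is therefore $\bF(s)/s$, where
$\bF(s)=\bw(0)+\int_0^\tau e^{-st}\dot\bw(t)\,dt$ is entire and bounded on $\re s\ge\rho$.
For large $\re s$, the transform of $\bz$ is
\[
\bZ(s)=\bM(s)^{-1}\bF(s)/s .
\]
On $\re s\ge\rho$, the right side is $O(|s|^{-2})$ at infinity, and it is holomorphic
except for a pole of order at most two at $0$. So the inversion formula applies, and its
line of integration can be moved to $\re s=\rho$:
\[
\bz(t)=\operatorname*{Res}_{s=0}\,e^{st}\bZ(s)
+\frac{e^{\rho t}}{2\pi}\int_\R e^{j\omega t}\,\bZ(\rho+j\omega)\,d\omega .
\]
The residue is a real affine function of $t$, independent of $\rho$, and the integral is
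bounded in $t$. Thus $\bx(t)=t\bv+\bb+\bpsi(t)$ with $\bpsi(t)=O(e^{\rho t})$.

Substituting in (\ref{eq:sys}) gives $\dot\bpsi(t)=\boldsymbol\delta(t)+O(e^{\rho t})$,
where $\boldsymbol\delta(t)$ is the right side of the differential equation evaluated on
$t\bv+\bb$, minus $\bv$. The function $\boldsymbol\delta$ is affine, and its integral over
$[0,t]$ stays bounded because $\bpsi$ does. Hence $\boldsymbol\delta\equiv\mathbf 0$,
which proves both claims.
\end{proof}

Call a nonempty set $S$ of nodes \emph{closed} if $\Ni\subseteq S$ for all $i\in S$. The
set $S_m$ of nodes that reach $m$ is the smallest closed set containing $m$. So $\G$ is
QSC exactly when any two closed sets intersect. The next lemma is standard; compare
\cite[Secs.~4--5]{VL}.

\begin{lemma}\label{lem:graph}
If $\G$ is QSC, the null space of $\bL$ is spanned by $\one$, and its left null space by a
vector $\bgam\ge\mathbf 0$ whose support is the set of nodes that reach all nodes.
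\end{lemma}

\begin{proof}
If $\bu$ is real and $\bL\bu=\mathbf 0$, the nodes where $\bu$ is largest form a closed
set, and so do those where it is smallest. The two sets intersect, so $\bu$ is constant.
The left null space is then also spanned by one vector $\bgam$. With $D_q=\sum_mA_{qm}$,
the equation $\bgam^T\bL=\mathbf 0^T$ reads
\begin{equation}\label{eq:bal}
D_q\gamma_q=\sum_i\gamma_iA_{iq}\qquad\text{for all }q.
\end{equation}
It implies $D_q|\gamma_q|\le\sum_i|\gamma_i|A_{iq}$. Both sides have the same sum over
$q$, so equality holds, and we may take $\bgam\ge\mathbf 0$. By (\ref{eq:bal}) the support
of $\bgam$ is closed, so it contains every node that reaches all nodes. Conversely, fix
$m$. The rows of $\bL$ indexed by $S_m$ vanish outside $S_m$ and each sums to zero, so
they are linearly dependent. Hence $\bgam$ is supported in $S_m$, for every $m$.
\end{proof}

Now let $\G$ be QSC, and let $\bx$ be any solution. For the line $t\bv+\bb$ of
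Lemma~\ref{lem:line}, equation (\ref{eq:sys}) multiplied by $c_i$ becomes
\begin{equation}\label{eq:line}
c_iv_i+K\sum_{q,l}a_{iq}^{(l)}\tau_{iq}^{(l)}v_q+K\,[\bL(t\bv+\bb)]_i=c_ig_i,\qquad t>0 .
\end{equation}
The coefficient of $t$ gives $\bL\bv=\mathbf 0$. So $\bv=\alpha\one$ for some $\alpha$,
and the line is a synchronized state.

\medskip
\noindent\textbf{Global asymptotic stability}: Multiplying (\ref{eq:line}) by $\gamma_i$
and summing over $i$ gives
\[
\alpha\,\Gamma=\sum_i\gamma_ic_ig_i .
\]
This applies to every input, and $\Gamma$ does not depend on the input. For $\bg=\one$ the
right side is positive, so $\Gamma\ne0$. Hence $\alpha$ equals the number $\alpha^\star$
in (\ref{eq:alpha}), whatever the initial function. By Lemma~\ref{lem:line},
$\dot\bx(t)-\alpha^\star\one=O(e^{\rho t})$ for every $\rho\in(r,0)$.

\medskip
\noindent\textbf{Necessity}: If $\G$ is not QSC, it has disjoint closed sets $S$ and $S'$,
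and each evolves independently of the nodes outside it. On $S$, take $g_i=0$ and
$\phi_i\equiv0$, which gives $x_i\equiv0$. On $S'$, take
$g_i=1+k_i\sum_{q,l}a_{iq}^{(l)}\tau_{iq}^{(l)}$ and $\phi_i(t)=t$, which gives
$x_i(t)=t$. The slopes differ, so the system does not globally synchronize for such a
$\bg$. By superposition, the inputs for which it does are closed under linear
combinations, so they lie in a proper subspace of $\R^N$. This completes the proof of
Theorem~\ref{thm}.

\end{document}
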